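# A Short Proof of the Exact Iteration Count of the EIQP Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that solves a quadratic program (QP) at every sampling instant needs to know in advance how long the solver will run. Wu, Xiao, and Braatz proved that their homogeneous interior-point method (IPM), EIQP, reaches accuracy $\epsilon$ after exactly $\lceil\log(\frac{n+1}{\epsilon})/(-\log(1-\eta))\rceil$ full Newton steps, where $n$ is the number of constraints and $\eta=0.414213/\sqrt{n+1}$. This article gives a shorter, self-contained proof. It tracks only the total amount by which the complementarity products exceed their mean. The nonlinearity of the homogeneous model cannot increase this amount, so no Taylor remainder has to be computed or estimated. The main estimate is $4ab\le(a+b)^2$. The same argument covers every $0<\eta\le1/\sqrt{n+2}$, which reduces the certified iteration count by a factor of about $2.4$.

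## I. Introduction

Model predictive control and safety filters based on control barrier functions both solve a convex QP online. The data change between sampling instants, and the QP may become infeasible. Such applications call for an *execution time certificate* that depends neither on the data nor on feasibility.

The EIQP algorithm of Wu, Xiao, and Braatz [1] has such a certificate. Each iteration solves one linear system of fixed size, and [1, Thm. 1] gives the exact number of iterations. The difficult part of that theorem is to show that the full Newton step always keeps the iterates positive, although the underlying equations are nonlinear. This article settles that point with a one-sided comparison.

### A. Related work

EIQP uses the homogeneous model of Andersen and Ye [2] and a slack update that goes back to Monteiro and Adler [3]. The complexity analysis in [2] controls the nonlinearity through a scaled Lipschitz condition. The analysis in [1], which is the only earlier proof of the exact count that we know, maintains a Euclidean neighborhood of the central path in four steps [1, Lemmas 9–12]:

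*i)* it expands the new complementarity gap;

*ii)* it bounds the norm of a rescaled Newton direction to obtain positivity;

*iii)* it computes the Taylor remainder of the homogeneous map in closed form;

*iv)* it adds the norm of this remainder to the usual second-order error, and checks that the radius of the neighborhood absorbs both.

Short analyses exist for feasible IPMs with affine equations. Examples are those of Roos, Terlaky, and Vial [4] and of Mehlhorn and Saxena [5] for linear programming, and that of Ma, Végh, and Vladu [6] for a modified Newton step on linear complementarity problems (LCPs). They do not treat the nonlinear update of EIQP. Cummins, Santamaria, and O'Donoghue [7] do work with the homogeneous model, but use a different central path and a different step.

Several ingredients below are borrowed.

- Lemmas 1, 2, and 4 restate, with short proofs, facts that are explicit or implicit in [1], [2].
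- Bounding the positive second-order products by $4ab\le(a+b)^2$, and the negative ones by the positive ones, is a standard device. See Mizuno, Todd, and Ye [8] and, for its $\ell_1$ form, Ai and Zhang [9].
- The sum estimated in (9) is a multiple of the squared proximity measure of [4], where reduction rates close to $1/\sqrt n$ are obtained for linear programming.
- The sign argument for positivity appears in [5, Claim 5]. A variant due to Karrenbauer, also in [5], passes through the $\ell_1$ norm on the way to a Euclidean bound.

### B. Contributions

1) This article proves [1, Thm. 1], for the unchanged algorithm, using a measure of centrality that is *monotone in each complementarity product*. The true new products and the products of the linearized step differ in at most one coordinate, and the true ones do not have the larger sum. Any upper bound for the linearized step therefore holds for the true step. This removes steps *iii)* and *iv)*. The one remaining estimate also gives positivity, which removes step *ii)*, and step *i)* takes one line.

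2) With no further work, the proof allows $\eta=1/\sqrt{n+2}$ in place of $0.414213/\sqrt{n+1}$.

No result from the literature is used without proof. As in [1], arithmetic is exact.

### C. Notations

The all-ones vector is $e$, the componentwise product is $a\odot b$, and $\mathrm{col}(a,b)$ stacks two vectors. Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. The sum of the positive entries of $a$ is

$$P(a)\triangleq\sum_i\max(a_i,0).$$

The function $P$ is nondecreasing in each entry. Since $P(a)-P(-a)=e^\top a$,

$$e^\top a\ge0\quad\Longrightarrow\quad -a_i\le P(-a)\le P(a)\ \text{ for all } i. \tag{1}$$

## II. Problem formulations

### A. LCP formulation

Consider the QP of minimizing $\frac12z^\top Qz+c^\top z$ subject to $Az\ge b$ and $z\ge0$, where $Q=Q^\top\succeq0$. Stack $z$ and the multipliers of $Az\ge b$ into $x\in\mathbb R^n$. The optimality conditions are the LCP

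$$s=Mx+q,\qquad x\odot s=0,\qquad x,s\ge0,$$

with

$$M=\begin{bmatrix}Q&-A^\top\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\-b\end{bmatrix}.$$

From now on, $q\in\mathbb R^n$ is arbitrary and $M$ is any matrix with $p^\top Mp\ge0$ for all $p\in\mathbb R^n$. Feasibility is not assumed.

### B. Homogeneous formulation

Let $m\triangleq n+1$, and append two scalars to form $u=\mathrm{col}(x,\tau)$ and $v=\mathrm{col}(s,\kappa)$ in $\mathbb R^m$. These vectors are called $\bar x$ and $\bar s$ in [1]. The homogeneous LCP (HLCP) is

$$v=\psi(u),\qquad u\odot v=0,\qquad u,v\ge0,$$

where, for $\tau>0$,

$$\psi(u)\triangleq\begin{bmatrix}Mx+q\tau\\-x^\top Mx/\tau-q^\top x\end{bmatrix}.$$

All components of $\psi$ except the last are linear.

**Definition 1** (as in [1, Thm. 1]). A pair $u,v>0$ is an *$\epsilon$-approximate maximal complementary solution* of the HLCP if $\|v-\psi(u)\|\le\epsilon$ and $u^\top v\le\epsilon$.

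**Lemma 1.** *Let $u>0$ and let $J$ be the Jacobian of $\psi$ at $u$. Then*

$$u^\top\psi(u)=0,\qquad u^\top J=-\psi(u)^\top,\qquad h^\top Jh\ge0\ \text{ for all }h\in\mathbb R^m. \tag{2}$$

*Proof.* With $\xi=x/\tau$,

$$u=\tau\begin{bmatrix}\xi\\1\end{bmatrix},\quad \psi(u)=\tau\begin{bmatrix}M\xi+q\\-\xi^\top(M\xi+q)\end{bmatrix},\quad J=\begin{bmatrix}M&q\\-\xi^\top(M+M^\top)-q^\top&\xi^\top M\xi\end{bmatrix}.$$

Multiplying gives the two identities. For $h=\mathrm{col}(p,t)$, it gives $h^\top Jh=(p-t\xi)^\top M(p-t\xi)\ge0$. ∎

## III. The full Newton IPM algorithm

Fix $\eta\in(0,1)$ and let $\gamma=1-\eta$. For $u,v>0$, write

$$r=v-\psi(u),\qquad \mu=u^\top v/m.$$

The Newton direction $(\Delta u,\Delta v)$ is defined by

$$\Delta v-J\Delta u=-\eta r, \tag{3}$$

$$u\odot\Delta v+v\odot\Delta u=\gamma\mu e-u\odot v. \tag{4}$$

Eliminating $\Delta v$ leaves a system with matrix $J+\mathrm{diag}(v_i/u_i)$, whose quadratic form is positive definite by (2). Hence the direction exists and is unique.

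> **Algorithm 1** ([1, Alg. 1], where $\eta=0.414213/\sqrt{n+1}$)
>
> **Initialize:** divide $M$ and $q$ by $\sigma=\max\{1,\psi_1(e),\dots,\psi_m(e)\}$, and set $u=v=e$.
>
> **Repeat** $\mathcal N$ times:
> 1. Compute $r$ and $\mu$, and solve (3)–(4).
> 2. Set $u^+=u+\Delta u$ and $v^+=\psi(u^+)+\gamma r$.
> 3. Replace $(u,v)$ by $(u^+,v^+)$.

Below, $\psi$ refers to the scaled data, which still satisfy $p^\top Mp\ge0$.

### A. Convergence analysis

**Lemma 2.** *For any $u,v>0$, the Newton direction satisfies $r^\top\Delta u=0$ and $\Delta u^\top\Delta v\ge0$.*

*Proof.* Multiplying (3) by $u^\top$ and using (2) gives the first equation below. Summing the entries of (4) gives the second:

$$u^\top\Delta v+\psi(u)^\top\Delta u=-\eta\,u^\top v,\qquad u^\top\Delta v+v^\top\Delta u=-\eta\,u^\top v.$$

Their difference is $r^\top\Delta u=0$. Then (3) gives $\Delta u^\top\Delta v=\Delta u^\top J\Delta u\ge0$. ∎

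The invariant of the analysis is

$$u,v>0,\qquad P\Big(\frac{u\odot v}{\mu}-e\Big)\le\frac12. \tag{5}$$

The argument of $P$ has sum zero, so the inequality is equivalent to $\|u\odot v-\mu e\|_1\le\mu$.

**Lemma 3.** *Let $0<\eta\le1/\sqrt{m+1}$. If $(u,v)$ satisfies (5), then $(u^+,v^+)$ is well defined, its mean product is $\mu^+=\gamma\mu$, and it satisfies (5).*

*Proof.* Put

$$w=\frac{u\odot v}{\mu},\qquad g=\frac{\Delta u\odot\Delta v}{\gamma\mu},\qquad \hat v=v+\Delta v.$$

By (4) and Lemma 2,

$$u^+\odot\hat v=\gamma\mu\,(e+g),\qquad e^\top g\ge0. \tag{6}$$

*The estimate.* Since $e^\top w=m$, (1) and (5) give $w_i\ge\frac12$ and $P(e-w)\le\frac12$. Therefore

$$\sum_i\frac1{w_i}=m+\sum_i\frac{1-w_i}{w_i}\le m+2P(e-w)\le m+1. \tag{7}$$

The numbers $u_i\Delta v_i/\mu$ and $v_i\Delta u_i/\mu$ have product $\gamma w_ig_i$ and, by (4), sum $\gamma-w_i$. Thus $4ab\le(a+b)^2$ yields

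$$g_i\le\frac{(\gamma-w_i)^2}{4\gamma w_i}. \tag{8}$$

The right side is nonnegative. Summing and using (7),

$$P(g)\le\sum_i\frac{(\gamma-w_i)^2}{4\gamma w_i}\le\frac{\gamma^2(m+1)-2\gamma m+m}{4\gamma}=\frac{\gamma^2+m\eta^2}{4\gamma}\le\frac12, \tag{9}$$

where the last step uses $m\eta^2\le1-\eta^2=2\gamma-\gamma^2$.

*Positivity.* By (1), (6), and (9), $g_i\ge-\frac12$, so $u_i^+\hat v_i>0$. The two factors cannot both be negative, because (4) gives

$$v_iu_i^++u_i\hat v_i=u_iv_i+\gamma\mu>0.$$

Hence $u^+>0$, and $v^+$ is well defined.

*The comparison.* By (2) and Lemma 2,

$$(u^+)^\top v^+=\gamma\,(u+\Delta u)^\top r=\gamma\,u^\top r=\gamma\,u^\top v.$$

So $\mu^+=\gamma\mu$, and we can write

$$u^+\odot v^+=\gamma\mu\,(e+f),\qquad e^\top f=0. \tag{10}$$

By (3), $\hat v=\psi(u)+J\Delta u+\gamma r$. The first $n$ components of $\psi$ are linear, so $v^+$ and $\hat v$ agree in their first $n$ entries, and so do $f$ and $g$. Since $e^\top f=0\le e^\top g$, the last entries satisfy $f_m\le g_m$. Thus $f\le g$, and

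$$P(f)\le P(g)\le\tfrac12.$$

Finally, (1) gives $f_i\ge-\frac12$, so $v^+>0$ by (10). ∎

### B. Scaling and initialization

**Lemma 4.** *The initial pair $u^0=v^0=e$ satisfies (5) with $\mu^0=1$. Its residual satisfies $r^0\ge0$ and $\|r^0\|\le e^\top r^0=m$.*

*Proof.* The first claim is immediate. The map $\psi$ is linear in the data $(M,q)$, so after scaling $\psi(e)\le e$. Hence $r^0=e-\psi(e)\ge0$, and $\|r^0\|\le e^\top r^0$. By (2), $e^\top r^0=e^\top e=m$. ∎

### C. Exact iteration complexity

**Theorem 1.** *Let $0<\eta\le1/\sqrt{n+2}$. The iterates $(u^k,v^k)$ of Algorithm 1 are well defined and positive, and*

$$\|r^k\|\le(u^k)^\top v^k=(n+1)(1-\eta)^k\qquad\text{for all }k\ge0. \tag{11}$$

*For $\epsilon>0$, the $k$th iterate is an $\epsilon$-approximate maximal complementary solution of the HLCP if and only if*

$$k\ge\mathcal N\triangleq\left\lceil\frac{\log\frac{n+1}{\epsilon}}{-\log(1-\eta)}\right\rceil .$$

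*In particular, this holds for $\eta=0.414213/\sqrt{n+1}$, which is [1, Thm. 1].*

If $\epsilon\ge n+1$, then $\mathcal N\le0$ and no iteration is needed.

*Proof.* By Lemmas 3 and 4 and induction, every iterate is well defined and satisfies (5) with $\mu^k=\gamma^k$. Step 2 of the algorithm gives $r^k=\gamma^kr^0$, so (11) follows from Lemma 4. By (11), both conditions of Definition 1 hold exactly when $(n+1)\gamma^k\le\epsilon$, that is, when $k\ge\mathcal N$. The value of $\eta$ in [1] is admissible because

$$\frac{0.414213}{\sqrt{n+1}}<\frac1{\sqrt{4n+4}}\le\frac1{\sqrt{n+2}}.\qquad∎$$

**Remark 1.** Taking $\eta=1/\sqrt{n+2}$ does not change the cost of an iteration, and it divides $\mathcal N$ by a factor that tends to $1/0.414213\approx2.41$ as $n\to\infty$. For $n=99$ and $\epsilon=10^{-6}$, the count falls from $436$ to $176$.

## IV. Maximal complementarity of the limit points

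The proof of Theorem 1 is complete. This section shows that (5) also justifies the word "maximal" in Definition 1, for which [1] refers to the central path theory of [2]. The argument is that of Güler and Ye [10].

Following [1], [2], a *solution* of the HLCP is understood asymptotically, as a limit $(u^*,v^*)$ of positive pairs $(\tilde u,\tilde v)$ with $\tilde v-\psi(\tilde u)\to0$. By (2), every solution is complementary. It is *maximal* if no solution has more positive components.

**Proposition 1.** *If the iteration in Theorem 1 is continued indefinitely, the iterates are bounded and each limit point is a maximal complementary solution.*

*Proof.* Let $u,\tilde u>0$. Integrating the inequality in (2) along the segment between them gives $(u-\tilde u)^\top(\psi(u)-\psi(\tilde u))\ge0$. By the first identity in (2), this says $u^\top\psi(\tilde u)+\tilde u^\top\psi(u)\le0$. For $u=u^k$ it becomes

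$$(u^k)^\top\psi(\tilde u)+\tilde u^\top v^k\le\gamma^k\,\tilde u^\top r^0. \tag{12}$$

Take $\tilde u=e$. Since $\psi(e)=e-r^0$ and $(u^k)^\top r^0=\gamma^{-k}(u^k)^\top v^k=m$, we obtain $e^\top(u^k+v^k)\le2m$. The iterates are therefore bounded, and their limit points are solutions because $r^k\to0$.

Now let $(u^*,v^*)$ be any solution, and put $C=(u^*)^\top r^0\ge0$. By (1) and (5), $u_i^kv_i^k\ge\gamma^k/2$. Letting $(\tilde u,\psi(\tilde u))\to(u^*,v^*)$ in (12) gives, for every $i$,

$$u_i^kv_i^*+u_i^*v_i^k\le C\gamma^k\le2C\,u_i^kv_i^k.$$

Hence $u^*\le2Cu^k$ and $v^*\le2Cv^k$ for all $k$. Every limit point is thus positive wherever $(u^*,v^*)$ is positive. ∎

**Remark 2.** Like its counterpart in [1], Theorem 1 certifies the residual and the gap of the HLCP. It does not say how small $\epsilon$ must be for the test $\tau<\kappa$ to decide infeasibility of a given QP.

## V. Conclusion

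The exact iteration count of EIQP follows from one orthogonality relation, one scalar inequality, and a comparison between the true step and the linearized step. Measuring centrality by the excess of the products over their mean makes it unnecessary to estimate the nonlinearity of the homogeneous model. It also certifies the larger rate $\eta=1/\sqrt{n+2}$, which is not claimed to be the largest possible.
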